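# The trade-off between reconstruction and alignment on unseen domains is the slope of the rate–distortion function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain generalization (DG), the encoder is fixed before the test domain is known. Nguyen et al. argued that it should both reconstruct its input and align the seen and unseen domains. Their trade-off function depends on the unseen domain, and they showed that it is monotone and convex. We determine the trade-off when the unseen domain may be any shift of average cost at most $\rho$. For every seen domain, the least worst-case Kullback–Leibler discrepancy at reconstruction loss $\gamma$ is $\rho|R'(\gamma)|$, where $R$ is the rate–distortion function of the seen inputs. This holds up to dimension-free constants and a small relative change in $\gamma$, whenever $\gamma/\rho$ lies between a constant and an exponential of the effective dimension. It covers metric losses and squared error. For metric losses, the features can be aligned by a deterministic encoder that only minimizes entropy plus reconstruction loss on the seen domain. For squared error, Gaussian noise attains the trade-off, and deterministic encoders in general cannot.

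## 1 Introduction

A DG method is trained on seen domains and deployed on a domain it has never observed. A common strategy is to learn features whose distribution does not change with the domain. A constant encoder does this perfectly, so something must keep the features informative. Nguyen, Lyu, Ishwar, Scheutz and Aeron [1] use a reconstruction constraint. They define the *reconstruction–alignment function* $T(\gamma)$ as the least discrepancy between the seen and unseen domains at reconstruction loss $\gamma$. They prove that it is non-increasing and convex, and they note a resemblance to rate–distortion theory.

Two questions remain. First, how large is the trade-off? Monotonicity and convexity are compatible with $T\equiv0$. Second, what can a DG method attain? The optimal encoder in $T(\gamma)$ is chosen with knowledge of the unseen domain, which DG forbids.

We answer both questions when the encoder is chosen first and the unseen domain is then any shift of average cost at most $\rho$. The resemblance to rate–distortion theory becomes a formula:
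$$T_\rho(\gamma)\;\approx\;\rho\,|R'(\gamma)|.$$
The data need not be Gaussian, have independent coordinates, or have a density. Our contributions are the following.

1. We prove this formula with explicit constants, for metric losses and for squared error **[Proposition 1]**. The lower bound covers all encoders, including discontinuous and randomized ones **[Proposition 2]**.
2. We show that minimizing feature entropy plus a metric reconstruction loss on one domain aligns the features of all nearby domains **[Proposition 3]**. This and two randomized constructions give the upper bounds **[Proposition 4]**.
3. We show that randomization is necessary for squared error. On Gaussian data, deterministic encoders pay $d\sqrt{\rho/\gamma}$ in place of $d\rho/\gamma$ **[Proposition 5]**.

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem and the tools. Section 5 states the results. Sections 6 and 7 give their consequences for training and some examples, and Section 8 concludes. Proofs are in the appendices.

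## 2 Related work

Alignment and reconstruction are combined in [1, 2]. Zhao et al. [3] study the trade-off between accuracy and invariance for a given joint distribution. Ruan et al. [4] characterize optimal representations under covariate shift, and Deng et al. [5] and Dwork et al. [6] study generalization from randomly sampled domains. We use the other standard model of an unseen domain, a label-preserving Wasserstein ball [7, 8].

The closest result in this model is that of Kumar et al. [9], who certify accuracy on the ball by randomizing the input. We ask what the best possible encoder achieves at a given reconstruction loss. Lower bounds for additive noise [10] or for private mechanisms [11] do not answer this, since they assume stability at individual inputs. Alignment constrains only the overall feature distribution, and discontinuous deterministic maps can achieve it.

Our problem is also related to watermarking games [12, 13], with the shift as the watermark and the encoder as the attacker. Those works compute exact asymptotic capacities for memoryless sources, whereas we treat one draw from an arbitrary source. The idea of using quantization as the worst shift comes from that literature [14].

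We use several known tools: Poisson functional representation [15], entropy-constrained quantization [16], the exponential mechanism and its link to rate–distortion theory [17, 18], the Stein analysis of exponential weights [19] with a localized prior [20], and the entropy dissipation argument of Otto and Villani [21]. To our knowledge, the slope formula and the alignment property of entropy-constrained quantizers are new.

## 3 Problem formulation

### 3.1 Notations

The input space $\mathcal X$ and the loss $\ell$ are of one of two kinds.

- **(M)** $(\mathcal X,\ell)$ is a metric space whose closed balls are compact. Examples are any norm on $\mathbb R^d$, Hamming distance and edit distance.
- **(E)** $\mathcal X=\mathbb R^d$ and $\ell(x,x')=|x-x'|^2$, as in the algorithms of [1].

The seen domain is the law of $(X,Y)$, where $Y$ lies in a finite set $\mathcal Y$. We write $P$ for the law of $X$ and assume $\mathbb E\ell(X,x_0)<\infty$ for some $x_0$.

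An *encoder* $f$ is a Markov kernel from $\mathcal X$ to a standard Borel space. We write $f_x$ for its output law at $x$, and $f(X)$ for its output, generated with fresh randomness. A *decoder* $\theta$ is a measurable map back to $\mathcal X$. The law of a random variable $V$ is $p_V$. Logarithms are natural.

### 3.2 Problem formulation

A *$\rho$-shift* is a random variable $X'$, jointly distributed with $(X,Y)$, such that $\mathbb E\ell(X,X')\le\rho$. The corresponding unseen domain is the law of $(X',Y)$. Put $Z=f(X)$ and $Z'=f(X')$.

**Definition 1 (Minimax reconstruction–alignment function).** For $\rho,\gamma>0$, with suprema over all $\rho$-shifts, let
$$K_\rho(f)=\sup \mathrm{KL}(p_{Y,Z'}\,\|\,p_{Y,Z}),\qquad L_\rho(f,\theta)=\sup\mathbb E\,\ell(X',\theta(Z')),$$
$$T_\rho(\gamma)=\inf\{K_\rho(f): L_\rho(f,\theta)\le\gamma\text{ for some }\theta\}.$$
Let $T^{\det}_\rho(\gamma)$ be the same infimum over deterministic encoders.

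The quantities inside the suprema are the joint discrepancy and the unseen reconstruction loss of [1]. Randomized encoders are implicit there too, since the convexity proof mixes two encoders.

The labels have *floor* $\eta>0$ if $\Pr(Y=y\mid X)\ge\eta$ almost surely for every $y$. Aligning the features alone corresponds to $|\mathcal Y|=1$ and $\eta=1$.

## 4 Preliminary

The three lemmas of this section are proved in Appendix A.

### 4.1 The slope of the rate–distortion function

**Definition 2.** For $D>0$, let
$$R(D)=\inf\{I(X;U): U\in\mathcal X,\ \mathbb E\ell(X,U)\le D\},\qquad \beta(D)=-R'(D+).$$

The function $R$ is finite, convex and non-increasing. We call $D\beta(D)$ the *effective dimension* at distortion $D$. For $N(0,I_d)$ in case (E), it equals $d/2$ when $D<d$.

Fix $D$ with $\beta=\beta(D)>0$. By convexity, every pair $(X,U)$ satisfies
$$I(X;U)+\beta\,\mathbb E\ell(X,U)\ \ge\ F:=R(D)+\beta D. \tag{1}$$
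The optimal pair has a classical form [22].

**Lemma 1.** *The infimum $R(D)$ is attained. If $q$ is the law of an optimal $U$, then the law of $U$ given $X=x$ is*
$$\pi_x(du)=\frac{e^{-\beta\ell(x,u)}}{N(x)}\,q(du),\qquad N(x)=\int e^{-\beta\ell(x,u)}q(du).$$

### 4.2 Quantizers

**Definition 3.** A *codebook* is a finite list of points $u_j\in\mathcal X$ with positive weights $p_j$ summing to one. For $b>0$, its cost is
$$\Lambda_b=\mathbb E\min_j\big[-\log p_j+b\,\ell(X,u_j)\big]. \tag{2}$$
Its encoder $f(x)$ is the first minimizing index, and its decoder is $\theta(j)=u_j$. Let $\Lambda_b^*$ be the infimum of (2) over all codebooks. The *excess* of a codebook is $\Lambda_b-\Lambda_b^*$. The codebook is *balanced* if $f(X)$ has law $p$.

**Lemma 2.** *(a) For every countably valued $J$ jointly distributed with $X$, and all points $u_j$,*
$$H(J)+b\,\mathbb E\ell(X,u_J)\ge\Lambda_b^*.$$
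*(b) There are balanced codebooks of arbitrarily small excess.*

A random quantizer can realize the optimal pair with entropy overhead $\log(1+R(D))+O(1)$ [15]. We need the overhead in terms of the effective dimension. Put
$$\Delta(D)=\log(1+D\beta(D))+5.$$

**Lemma 3.** *There are a random variable $\Omega$ independent of $X$, points $U_1,U_2,\dots$ determined by $\Omega$, and an index $J$ determined by $(X,\Omega)$, such that $(X,U_J)$ has the law in Lemma 1 and*
$$H(J\mid\Omega)\le R(D)+\Delta(D)-\tfrac14 .$$

## 5 Main results

**Proposition 1 (Main result).** *Consider any seen domain in case (M) or (E). Let $0<\delta\le\frac12$ and $k=\gamma\,\beta((1+\delta)\gamma)$. If*
$$40/\delta^2\ \le\ \gamma/\rho\ \le\ e^{\delta k/10}, \tag{3}$$
*then*
$$\frac{\delta}{8}\,\rho\,\beta\big((1+\delta)\gamma\big)\ \le\ T_\rho(\gamma)\ \le\ 8\,\rho\,\beta\big((1-\delta)\gamma\big).$$
*In case (M), if the labels have floor $\eta$, then also*
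$$T_\rho(\gamma)\le T^{\det}_\rho(\gamma)\le\frac8\eta\,\rho\,\beta\big((1-\delta)\gamma\big).$$

*Proof.* Appendix E.

When $\beta$ changes by a bounded factor near $\gamma$, the discrepancy is of order $k\rho/\gamma$. To make it small, the reconstruction loss must exceed the shift by a factor of the effective dimension. For fixed $\delta$, condition (3) covers discrepancies from order $k$ down to exponentially small in $k$.

The lower bound follows from a statement that needs no range condition.

**Proposition 2 (Lower bound).** *Suppose that $\mathbb E\ell(X,\theta(f(X)))\le\gamma$. For all $\rho>0$ and all $D$ with $\beta(D)>0$,*
$$K_\rho(f)\ \ge\ \frac{\rho}{\rho+2D}\Big[R(\gamma)-R(D)-\Delta(D)-\log\Big(1+\frac{2D}{\rho}\Big)-1\Big].$$

*Proof.* Appendix B.

This bound uses only reconstruction on the seen domain and alignment of the feature marginals. The shift in the proof replaces a fraction of the inputs by codewords of a random quantizer. The encoder transmits at least $R(\gamma)$ nats about its input, but a codeword's index accounts for only about $R(D)$ of them. The remainder reveals which quantizer was used, and hence the domain.

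In the other direction, optimal compression of the seen domain forces alignment.

**Proposition 3 (Main result: compression aligns).** *In case (M), let $f$ be the encoder of a codebook with weights $p$ and excess $\xi$. For every $\rho$ and every $\rho$-shift,*
$$\mathrm{KL}(p_{Z'}\,\|\,p)\le\xi+2b\rho .$$
*If the codebook is balanced and the labels have floor $\eta$, then*
$$K_\rho(f)\le\frac2\eta\big(|\mathcal Y|\,\xi+2b\rho\big).$$

*Proof.* Appendix C.

The reason is that shifting and then encoding is another way to quantize the seen domain. If a cheap shift changed the feature distribution substantially, this competing quantizer would beat the optimum.

**Proposition 4 (Upper bounds).** *Let $\beta=\beta(D)>0$ and $\bar D=D+\Delta(D)/\beta$.*

*(a) For arbitrary labels,*
$$\text{(M):}\quad T_\rho(D+3\rho)\le4\beta\rho,\qquad\quad \text{(E):}\quad T_\rho\big((\sqrt D+3\sqrt\rho)^2\big)\le8\beta\rho .$$

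*(b) For labels with floor $\eta$,*
$$\text{(M):}\quad T^{\det}_\rho(\bar D+5\rho)\le\frac{8}{\eta}\beta\rho,$$
$$\text{(E):}\quad T^{\det}_\rho\big((\sqrt{\bar D}+5\sqrt\rho)^2\big)\le\frac{16}{\eta^2}\,\beta\,\big(\sqrt{\rho\bar D}+2\rho\big).$$

*Proof.* Appendix D.

The last bound has $\sqrt{\rho\bar D}$ in place of $\rho$. This loss is unavoidable.

**Proposition 5 (Squared error needs randomization).** *In case (E), let $P=N(0,I_d)$ and $16\rho\le\gamma\le d/4$. Then*
$$T_\rho^{\det}(\gamma)\ \ge\ \frac d{28}\sqrt{\frac\rho\gamma}-\frac12\log\Big(1+\frac1\rho\Big)-4 .$$

*Proof.* Appendix F.

## 6 Practical approach

The proofs give two training rules. Neither uses unseen data or a discrepancy penalty.

**Metric loss.** Minimize (2) with $b=2\beta(D)$. This amounts to minimizing
$$H(Z)+b\,\mathbb E\ell(X,\theta(Z)).$$
By Proposition 3, the weight on reconstruction also bounds the sensitivity to shifts. Optimization and sampling errors enter the first inequality of that proposition only through $\xi$.

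Entropy penalties were introduced in DG to remove spurious features [23, 24], and the best CS-CMNIST accuracy in [1] comes from combining one with reconstruction. Proposition 3 gives a guarantee for an idealized objective of this kind.

**Squared error.** Add Gaussian noise of variance $1/(16\beta(D))$ to each input coordinate, and decode with (8) below.

In either case, Pinsker's inequality shows that the error of every classifier built on $Z$ changes by at most $\sqrt{K_\rho(f)/2}$ under any $\rho$-shift. These are statements about population objectives. We do not claim that the optimizers can be computed efficiently.

## 7 Examples

**Gaussian data.** For $P=N(0,I_d)$ in case (E), $\beta(D)=d/(2D)$ when $D<d$. Take $\gamma\le d/4$ and $200\le\gamma/\rho\le e^{d/60}$. Proposition 1 gives
$$T_\rho(\gamma)=\Theta(d\rho/\gamma).$$
For feature alignment, Propositions 4 and 5 give $T_\rho^{\det}(\gamma)=\Theta(d\sqrt{\rho/\gamma})$, once this quantity exceeds a constant multiple of $\log(2+1/\rho)$. By contrast, a *known* translate of $P$ can be aligned exactly at reconstruction loss $1$, by projecting out one direction.

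**Limits of the formula.** Let $P$ be uniform on $n$ points at mutual distance one, with $|\mathcal Y|=1$. Then $\beta(D)=\log\frac{(n-1)(1-D)}{D}$ for $D<1-1/n$. The identity encoder has zero reconstruction loss. Under any $\rho$-shift, its feature law moves by at most $\rho$ in total variation, so $\mathrm{KL}\le\chi^2\le2n\rho^2$. Take $\gamma=\frac14$, $\delta=\frac12$ and $n\to\infty$.

- At $\rho=n^{-2}$, we have $T_\rho(\gamma)\le2n^{-3}\ll\rho\log n$, while $\gamma/\rho\le e^{8k}$. So an exponential upper limit in (3) is necessary.
- Total variation stays at most $\rho$ while $\beta\to\infty$. So the lower bound does not extend to total variation.
- If instead $Y=X$, every non-constant deterministic encoder has $K_\rho=\infty$. So deterministic joint alignment needs some assumption on the labels.

## 8 Conclusions

When the unseen domain is known only to be close to the seen one, reconstruction and alignment do conflict. The size of the conflict is the size of the shift times the slope of the rate–distortion function of the seen data. Entropy-constrained quantization attains this for metric losses, and Gaussian noise attains it for squared error. Our results measure shifts and reconstruction with the same loss and use the Kullback–Leibler divergence. Unrelated losses and bounded divergences remain open.

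## References

[1] T. Nguyen, B. Lyu, P. Ishwar, M. Scheutz, S. Aeron. Trade-off between reconstruction loss and feature alignment for domain generalization. arXiv:2210.15000.

[2] B. Lyu, T. Nguyen, P. Ishwar, M. Scheutz, S. Aeron. Barycentric-alignment and reconstruction loss minimization for domain generalization. arXiv:2109.01902.

[3] H. Zhao et al. Fundamental limits and tradeoffs in invariant representation learning. arXiv:2012.10713.

[4] Y. Ruan, Y. Dubois, C. J. Maddison. Optimal representations for covariate shift. arXiv:2201.00057.

[5] Z. Deng et al. Representation via representations: domain generalization via adversarially learned invariant representations. arXiv:2006.11478.

[6] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704.

[7] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

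[8] R. Volpi et al. Generalizing to unseen domains via adversarial data augmentation. NeurIPS, 2018.

[9] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Certifying model accuracy under distribution shifts. arXiv:2201.12440.

[10] G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

[11] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[12] P. Moulin, J. A. O'Sullivan. Information-theoretic analysis of information hiding. IEEE Trans. Inf. Theory, 2003.

[13] A. S. Cohen, A. Lapidoth. The Gaussian watermarking game. IEEE Trans. Inf. Theory, 2002.

[14] B. Chen, G. W. Wornell. Quantization index modulation. IEEE Trans. Inf. Theory, 2001.

[15] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[16] P. A. Chou, T. Lookabaugh, R. M. Gray. Entropy-constrained vector quantization. IEEE Trans. Acoust. Speech Signal Process., 1989.

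[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[18] D. J. Mir. Information-theoretic foundations of differential privacy. Foundations and Practice of Security, 2012.

[19] G. Leung, A. R. Barron. Information theory and mixing least-squares regressions. IEEE Trans. Inf. Theory, 2006.

[20] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[21] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[22] I. Csiszár. On an extremum problem of information theory. Studia Sci. Math. Hungar., 1974.

[23] K. Ahuja et al. Invariance principle meets information bottleneck for out-of-distribution generalization. NeurIPS, 2021.

[24] T. Nguyen et al. Conditional entropy minimization principle for learning domain invariant representation features. ICPR, 2022.

[25] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

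## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** The feasible joint laws are tight, because $\mathbb E\ell(x_0,U)$ is bounded and closed balls are compact. Distortion and mutual information are weakly lower semicontinuous, so an optimizer exists.

Let $\kappa_x$ be its kernel and $q$ its output law. It attains equality in (1), so
$$F=\mathbb E\,\mathrm{KL}(\kappa_X\|q)+\beta\,\mathbb E\ell(X,U)=\mathbb E\,\mathrm{KL}(\kappa_X\|\pi_X)-\mathbb E\log N(X).$$
The kernel $\pi$ has mutual information at most $\mathbb E\,\mathrm{KL}(\pi_X\|q)$. Applying (1) to it gives $F\le-\mathbb E\log N(X)$. Hence $\kappa_X=\pi_X$ almost surely. Since $N\le1$, this also shows that $\log N(X)$ is integrable. ∎

**Lemma 2.** (a) Let $p$ be the law of $J$, and discard null values. Then
$$H(J)+b\,\mathbb E\ell(X,u_J)\ge\mathbb E\inf_j[-\log p_j+b\ell(X,u_j)].$$
By dominated convergence, the right side is the limit of the same expression restricted to $j\le n$. Renormalizing the first $n$ weights can only lower that expression, so it is at least $\Lambda_b^*$.

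(b) Take a codebook of small excess and fix its points. The cost is continuous in $p$ on the closed simplex. Choose a minimizing $p$ and delete the points of weight zero. Let $\tilde p$ be the law of $f(X)$. Replacing $p$ by $\tilde p$ lowers the cost by at least $\mathrm{KL}(\tilde p\|p)$. Hence $\tilde p=p$. ∎

**Lemma 3.** Let $(X,U)$ be the optimal pair. Put
$$\imath(x,u)=-\beta\ell(x,u)-\log N(x),\qquad m(u)=\mathbb E[\imath(X,U)\mid U=u].$$
Then $\mathbb E\,\imath(X,U)=R(D)$.

*Step 1: the spread of $\imath$.* Let $\tilde X$ be a conditionally independent copy of $X$ given $U$. Given $(X,U,\tilde X)$, draw $\tilde U\sim\pi_X$. Each consecutive pair in $\tilde X,U,X,\tilde U$ has mean loss at most $D$. So $\mathbb E\ell(\tilde X,\tilde U)\le9D$ in both cases (M) and (E). By Jensen's inequality,
$$\frac{N(\tilde x)}{N(x)}\ge\int e^{-\beta\ell(\tilde x,u)}\pi_x(du)\ge\exp\Big(-\beta\int\ell(\tilde x,u)\,\pi_x(du)\Big).$$
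Thus $\mathbb E(\log N(X)-\log N(\tilde X))_+\le9\beta D$. Since $X$ and $\tilde X$ are exchangeable,
$$\mathbb E|\imath(X,U)-m(U)|\le\mathbb E|\imath(X,U)-\imath(\tilde X,U)|\le2\beta D+18\beta D. \tag{4}$$

*Step 2: the quantizer.* We use the construction of [15]. Let $\Omega=(U_j,\tau_j)_{j\ge1}$ be a Poisson process of intensity $q\otimes dt$ on $\mathcal X\times(0,\infty)$. Let $J$ minimize $\tau_je^{-\imath(X,U_j)}$.

Given $X=x$, the points $(U_j,\tau_je^{-\imath(x,U_j)})$ form a Poisson process of intensity $\pi_x\otimes dt$. So $U_J\sim\pi_x$, and
$$\log\tau_J=\imath(X,U_J)+\log V$$
with $V$ standard exponential. We have $\mathbb E\log V\le0$ and $\mathbb E|\log V|\le2$. With $a=20(1+\beta D)$, it follows from (4) that
$$\mathbb E\log\tau_J\le R(D),\qquad \mathbb E|\log\tau_J-m(U_J)|\le a .$$

*Step 3: its entropy.* Let $w(u,t)=\frac1{2at}e^{-|\log t-m(u)|/a}$, which is a probability density in $t$. Then $W=\sum_jw(U_j,\tau_j)$ has mean one, so $\mathbb E\log W\le0$. Bound the entropy by the cross-entropy against the weights $w(U_j,\tau_j)/W$:
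$$H(J\mid\Omega)\le-\mathbb E\log w(U_J,\tau_J)\le R(D)+\log(2a)+1 .$$
Finally, $\log40+1<4.75$. ∎

## Appendix B: Proof of Proposition 2

We first show how a random shift of any cost yields a bound at cost $\rho$.

**Lemma 4.** *Let $\Omega$ be independent of $X$, and let $X'$ be drawn from a kernel given $(X,\Omega)$. Suppose that $X'\sim P$ and $\mathbb E\ell(X,X')\le c$. Then every encoder satisfies*
$$(1+c/\rho)\,K_\rho(f)\ge I(\Omega;f(X'))-1-\log(1+c/\rho).$$

*Proof.* Assume $K_\rho(f)<\infty$. Let $\nu=p_Z$. Given $\Omega=\omega$, let $\nu_\omega$ be the law of $f(X')$, and let $c_\omega$ be the mean of $\ell(X,X')$. Since $X'\sim P$, the laws $\nu_\omega$ average to $\nu$. Hence $\mathbb E\,\mathrm{KL}(\nu_\Omega\|\nu)=I(\Omega;f(X'))$.

Fix $\omega$. Apply its kernel with probability $\alpha=\rho/(\rho+c_\omega)$, and otherwise leave $X$ unchanged. This is a $\rho$-shift, with feature law $(1-\alpha)\nu+\alpha\nu_\omega$. The coin $B$ that makes the choice satisfies
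$$\alpha\,\mathrm{KL}(\nu_\omega\|\nu)=\mathrm{KL}\big((1-\alpha)\nu+\alpha\nu_\omega\,\|\,\nu\big)+I(B;Z').$$
The first term on the right is at most $K_\rho(f)$, by data processing. The second is at most $H(B)\le\alpha(1+\log(1/\alpha))$. Dividing by $\alpha$,
$$(1+c_\omega/\rho)K_\rho(f)\ge\mathrm{KL}(\nu_\omega\|\nu)-1-\log(1+c_\omega/\rho).$$
Average over $\omega$ and use the concavity of the logarithm. ∎

Now take the quantizer of Lemma 3. For each $j$, independently draw $X_j'$ from the law of $X$ given $U=U_j$ under the optimal pair. Include these points in $\Omega$. This preserves independence from $X$ and the entropy bound.

Put $X'=X_J'$. Given $U_J$, the variables $X$ and $X'$ are independent and identically distributed. So $X'\sim P$ and $\mathbb E\ell(X,X')\le2D$. In case (M) the latter is the triangle inequality. In case (E) it follows from
$$\mathbb E|X-X'|^2=2\,\mathbb E\big|X-\mathbb E[X\mid U_J]\big|^2\le2D .$$

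Let $Z'=f(X')$. Since $X'\sim P$, the decoder recovers $X'$ with loss at most $\gamma$. Using the Markov chain $\Omega\to X'\to Z'$,
$$R(\gamma)\le I(X';Z')=I(\Omega;Z')+I(X';Z'\mid\Omega)\le I(\Omega;Z')+H(J\mid\Omega).$$
Therefore $I(\Omega;Z')\ge R(\gamma)-R(D)-\Delta(D)$. Apply Lemma 4 with $c=2D$. ∎

## Appendix C: Proof of Proposition 3

**Features.** Let $J=f(X)$ and $J'=f(X')$. The encoding rule at $X'$ gives
$$-\log p_{J'}+b\ell(X',u_{J'})\le-\log p_J+b\ell(X',u_J).$$
Define
$$\Gamma=\ell(X,u_{J'})-\ell(X',u_{J'})+\ell(X',u_J)-\ell(X,u_J).$$
The inequality becomes
$$-\log p_{J'}+b\ell(X,u_{J'})\le-\log p_J+b\ell(X,u_J)+b\Gamma.$$
Taking expectations,
$$\mathrm{KL}(p_{J'}\|p)+H(J')+b\,\mathbb E\ell(X,u_{J'})\le\Lambda_b+b\,\mathbb E\Gamma. \tag{5}$$
Lemma 2(a), applied to $J'$, yields
$$\mathrm{KL}(p_{J'}\|p)\le\xi+b\,\mathbb E\Gamma. \tag{6}$$
Both (5) and (6) also hold in case (E). In case (M), $\Gamma\le2\ell(X,X')$, which proves the first claim.

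**Labels.** Let $X^y$ equal $X'$ when $Y=y$, and $X$ otherwise. The costs $\rho_y=\mathbb E\ell(X,X^y)$ sum to at most $\rho$. Put
$$e_{yj}=\Pr(Y=y,J'=j)-\Pr(Y=y,J=j).$$
By balance, $\Pr(f(X^y)=j)=p_j+e_{yj}$. For $s>0$ and $e\ge-s$, define
$$\psi(e;s)=(s+e)\log\Big(1+\frac es\Big)-e=e^2\int_0^1\frac{1-t}{s+te}\,dt .$$

We claim that $\psi(e;s')\le\frac2\eta\psi(e;s)$ whenever $\eta s\le s'\le s$ and $e\ge-s'$. For $e\ge0$, use $s'+te\ge\eta(s+te)$. For $e<0$, use $\psi(e;s')\le e^2/s'$ and $\psi(e;s)\ge e^2/(2s)$.

Apply the claim with $e=e_{yj}$, $s=p_j$ and $s'=\Pr(Y=y,J=j)$. Since $\sum_je_{yj}=0$, summing over $y$ and $j$ gives
$$\mathrm{KL}(p_{Y,J'}\|p_{Y,J})\le\frac2\eta\sum_y\mathrm{KL}(p_{f(X^y)}\|p). \tag{7}$$
This too holds in both cases. In case (M), each summand is at most $\xi+2b\rho_y$, and the second claim follows. ∎

## Appendix D: Proof of Proposition 4

### D.1 Randomized encoders

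Joint convexity of the divergence gives
$$\mathrm{KL}(p_{Y,Z'}\|p_{Y,Z})\le\mathbb E\,\mathrm{KL}(f_{X'}\|f_X).$$
We also use a *tilting inequality*: if $h$ is integrable and bounded above, then reweighting a probability measure by $e^h$ does not decrease the mean of $h$. This holds because $h$ and $e^h$ have non-negative covariance.

**Case (M).** Let $f_x(du)\propto e^{-2\beta\ell(x,u)}q(du)$, and let $\theta$ be the identity. Then $df_{x'}/df_x\le e^{4\beta\ell(x,x')}$, so $K_\rho(f)\le4\beta\rho$.

The law $f_{x'}$ is $\pi_x$ reweighted by $e^{-\beta g}$, where $g(u)=2\ell(x',u)-\ell(x,u)$. The triangle inequality gives
$$\ell(x',u)-\ell(x,x')\le g(u)\le\ell(x,u)+2\ell(x,x').$$
By the tilting inequality,
$$\int\ell(x',u)f_{x'}(du)\le\int\ell(x,u)\pi_x(du)+3\ell(x,x').$$
Averaging over $(X,X')$ gives $L_\rho\le D+3\rho$.

**Case (E).** Let $f(x)=x+G/(4\sqrt\beta)$ with $G\sim N(0,I_d)$. Then $\mathrm{KL}(f_{x'}\|f_x)=8\beta|x-x'|^2$, so $K_\rho(f)\le8\beta\rho$. Use the decoder
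$$\theta(z)=\frac{\int u\,e^{-2\beta|z-u|^2}q(du)}{\int e^{-2\beta|z-u|^2}q(du)}. \tag{8}$$

Fix $x,x'$, and put $x''=2x'-x$ and $v=\sqrt\beta\,(u-x'')$. At $z=x'+g/(4\sqrt\beta)$, completing the square shows that the measure in (8) is $\pi_x$ reweighted by $e^{g\cdot v-|v|^2}$. Write $\langle\cdot\rangle_g$ for averages under it. The tilting inequality gives
$$g\cdot\langle v\rangle_g-\langle|v|^2\rangle_g\ \ge\ \int(g\cdot v-|v|^2)\,d\pi_x . \tag{9}$$
In particular $\langle|v|^2\rangle_g=O(1+|g|^2)$. This justifies Gaussian integration by parts:
$$\mathbb E\,G\cdot\langle v\rangle_G=\mathbb E\big[\langle|v|^2\rangle_G-|\langle v\rangle_G|^2\big].$$
Taking expectations in (9), we get $\mathbb E|\langle v\rangle_G|^2\le\int|v|^2d\pi_x$. Equivalently,
$$\mathbb E|\theta(f(x'))-x''|^2\le\int|u-x''|^2\pi_x(du).$$
Now average over $(X,X')$. Since $|x''-x|=2|x'-x|$ and $|x''-x'|=|x'-x|$, Minkowski's inequality gives $\sqrt{L_\rho}\le\sqrt D+3\sqrt\rho$.

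### D.2 Deterministic encoders

Take $b=2\beta$. Apply Lemma 2(a) to each realization of the quantizer in Lemma 3, and average:
$$\Lambda_b^*\le R(D)+\Delta(D)-\tfrac14+2\beta D=F+\beta\bar D-\tfrac14 .$$
Choose a balanced codebook with excess $\xi\le\frac14$, so that $\Lambda_b\le F+\beta\bar D$. For any $\rho$-shift, (1) gives $H(J')+\beta\,\mathbb E\ell(X,u_{J'})\ge F$. Subtracting this from (5),
$$\mathbb E\ell(X,u_{J'})\le\bar D+2\,\mathbb E\Gamma. \tag{10}$$

**Case (M).** Here $\mathbb E\Gamma\le2\rho$, so $L_\rho\le\bar D+5\rho$ by the triangle inequality. Apply Proposition 3 and let $\xi\to0$.

**Case (E).** Here $\Gamma=2(X'-X)\cdot(u_{J'}-u_J)$. Taking $X'=X$ in (10) gives $\mathbb E|X-u_J|^2\le\bar D$. For a general shift, put $S^2=\mathbb E|X-u_{J'}|^2$. By Cauchy–Schwarz,
$$\mathbb E\Gamma\le2\sqrt\rho\,\big(S+\sqrt{\bar D}\big).$$
Then (10) gives $S^2-\bar D\le4\sqrt\rho\,(S+\sqrt{\bar D})$, so $S\le\sqrt{\bar D}+4\sqrt\rho$. Hence $\sqrt{L_\rho}\le\sqrt{\bar D}+5\sqrt\rho$.

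By (6), every $\rho$-shift satisfies
$$\mathrm{KL}(p_{J'}\|p)\le\xi+8\beta\big(\sqrt{\rho\bar D}+2\rho\big).$$
Apply (7), use $|\mathcal Y|\le1/\eta$, and let $\xi\to0$. ∎

## Appendix E: Proof of Proposition 1

Put $x=\delta k$. Condition (3) gives
$$x\ge10\log160>50,\qquad \log(\gamma/\rho)\le x/10,\qquad \log(1/\delta)\le x/20.$$
Since $1+1.5k\le(1+1.5x)/\delta$,
$$\log(1+1.5k)+6+\log(4\gamma/\rho)\le\log(1+1.5x)+7.4+0.15x\le x/2 . \tag{11}$$

**Lower bound.** Apply Proposition 2 with $D=(1+\delta)\gamma$. Convexity gives $R(\gamma)-R(D)\ge x$. Also $D\beta(D)\le1.5k$ and $\rho+2D\le4\gamma$. By (11),
$$T_\rho(\gamma)\ge\frac{\rho}{4\gamma}\cdot\frac x2=\frac\delta8\,\rho\,\beta((1+\delta)\gamma).$$

**Upper bounds.** Apply Proposition 4 with $D=(1-\delta)\gamma$. Since $\rho\le\delta^2\gamma/40$, both $D+3\rho$ and $(\sqrt D+3\sqrt\rho)^2$ are at most $\gamma$. This proves the bound on $T_\rho$.

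For $T_\rho^{\det}$, note that $\gamma\beta(D)\ge k$ and that $t\mapsto(\log(1+t)+5)/t$ is decreasing. By (11),
$$\frac{\Delta(D)}{\beta(D)}\le\gamma\,\frac{\log(1+k)+5}{k}\le\frac{\delta\gamma}2 .$$
Hence $\bar D+5\rho\le\gamma$, and Proposition 4(b) applies. ∎

## Appendix F: Proof of Proposition 5

We use two published results.

*(i) Entropy dissipation* [21, 25]. Let $\mu$ have a bounded density with respect to $P=N(0,I_d)$. Let $\mu_s$ be the law of $e^{-s}V+\sqrt{1-e^{-2s}}\,G$, for independent $V\sim\mu$ and $G\sim P$. Put $\mathcal I(\mu_s)=\int|\nabla\log\frac{d\mu_s}{dP}|^2d\mu_s$. With $W_2$ the quadratic Wasserstein distance,
$$\mathrm{KL}(\mu\|P)-\mathrm{KL}(\mu_s\|P)=\int_0^s\mathcal I(\mu_r)\,dr,\qquad W_2(\mu,\mu_s)\le\int_0^s\sqrt{\mathcal I(\mu_r)}\,dr.$$
The Gaussian logarithmic Sobolev inequality states that $\mathcal I(\mu_s)\ge2\,\mathrm{KL}(\mu_s\|P)$.

*(ii) Strong functional representation* [15]. A pair $(X,J)$ with $I=I(X;J)<\infty$ can be realized with $J$ a function of $(X,\Omega)$, where $\Omega$ is independent of $X$ and $H(J\mid\Omega)\le I+\log(1+I)+4$.

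**Step 1: reduction to finitely many cells.** Let $f$ be deterministic, with seen reconstruction loss at most $\gamma$. If some non-empty fiber of $f$ has probability zero, moving a small mass into it gives $K_\rho(f)=\infty$. Otherwise there are countably many fibers.

Merge all but finitely many of them, so that the loss of the conditional-mean decoder is at most $2\gamma$. Merging does not increase $K_\rho$. Let $p_j$ be the probability of cell $j$, let $\mu_j$ be $P$ conditioned on that cell, and let $H$ be the entropy of $p$.

**Step 2: diffusing the cells.** Define
$$I_s=\sum_jp_j\mathrm{KL}(\mu_{j,s}\|P),\qquad \mathcal I_s=\sum_jp_j\,\mathcal I(\mu_{j,s}),\qquad v_s=\sum_jp_j\operatorname{tr}\operatorname{Cov}(\mu_{j,s}).$$
Then $\sum_jp_j\mu_{j,s}=P$, $I_0=H$ and $v_0\le2\gamma$. Let $A(s)=\int_0^s\sqrt{\mathcal I_r}\,dr$. It is finite and continuous, because $\int_0^s\mathcal I_r\,dr\le H$. By (i) and Minkowski's inequality,
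$$\sum_jp_jW_2^2(\mu_j,\mu_{j,s})\le A(s)^2,\qquad \sqrt{v_s}\le\sqrt{2\gamma}+A(s). \tag{12}$$
As long as $A(s)\le\sqrt\rho$, this gives $v_s\le3\gamma\le3d/4$. Since $v_s\to d$, there is an $s$ with $A(s)=\sqrt\rho$. Fix it.

Let $m_{j,r}$ be the mean of $\mu_{j,r}$. Integration by parts gives
$$\sum_jp_j\int(x-m_{j,r})\cdot\nabla\log\frac{d\mu_{j,r}}{dP}\,d\mu_{j,r}=v_r-d .$$
By Cauchy–Schwarz, $\mathcal I_r\ge(d-v_r)^2/v_r\ge d^2/(49\gamma)$ for $0<r\le s$. Also $\mathcal I_r\ge2I_r\ge2I_s$. Averaging the two resulting lower bounds on $\sqrt{\mathcal I_r}$,
$$H-I_s=\int_0^s\mathcal I_r\,dr\ \ge\ A(s)\inf_{0<r\le s}\sqrt{\mathcal I_r}\ \ge\ \frac d{14}\sqrt{\frac\rho\gamma}+\sqrt{\frac{\rho I_s}2}. \tag{13}$$

**Step 3: the shift.** Draw $J\sim p$. Given $J$, draw $X\sim\mu_{J,s}$ and $X'\sim\mu_J$ from an optimal coupling. Both $X$ and $X'$ have law $P$. Moreover $f(X')=J$ and $I(X;J)=I_s$, and (12) gives $\mathbb E|X-X'|^2\le\rho$.

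Realize $J$ by (ii), and then draw $X'$ from its conditional law given $(X,J)$. We obtain
$$I(\Omega;f(X'))=H-H(J\mid\Omega)\ge H-I_s-\log(1+I_s)-4 .$$
The elementary inequality $\log(1+t)\le1+\sqrt{t/2}$ gives
$$\log(1+I_s)\le\log(1+1/\rho)+\log(1+\rho I_s)\le\log(1+1/\rho)+1+\sqrt{\rho I_s/2}.$$
Combine these bounds with (13), and apply Lemma 4 with $c=\rho$:
$$2K_\rho(f)\ge\frac d{14}\sqrt{\frac\rho\gamma}-\log\Big(1+\frac1\rho\Big)-6-\log2 .$$
Dividing by two proves the proposition. ∎
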